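\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sn}{^{(n)}}
\newcommand{\w}{\mathtt{w}}
\newcommand{\g}{\mathtt{g}}
\newcommand{\muw}{\mu_{\mathtt{w}}^{(n)}}
\newcommand{\muu}{\mu_{\mathtt{u}}^{(n)}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}_1}
\newcommand{\Sr}{\mathcal{S}_1}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
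\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Spectral measures of three spiked ensembles]
{A short proof of the large deviations for spectral measures of three spiked ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noiry and Rouault proved large deviations principles for the spectral measure, in the direction of the spike, of rank-one perturbations of the GUE, of the LUE with limiting ratio $\tau\in(0,1)$, and of the Gross-Witten ensemble with $|\g|\le 1$. We give one short proof of the three theorems, including the description of the minimizers. It assumes neither a sum rule nor the large deviations principle for the unperturbed spectral measure. Both bounds come from the law of finitely many tagged eigenvalues and from volumes of simplices.
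\end{abstract}

\keywords{Large deviations, Spectral measures, Spiked matrices, Relative entropy}
\subjclass[2020]{60F10, 60G57, 60B20}
\maketitle

\section{Introduction}

An $n\times n$ Hermitian or unitary matrix $M$, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\phi_i$, carries two natural probability measures:
\[
\muu=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad
\muw=\sum_{i=1}^n\w_i\,\delta_{\lambda_i},\quad \w_i=|\langle\phi_i,e\rangle|^2,
\]
where $e$ is the first vector of the canonical basis. The first is the empirical spectral distribution. The second is the spectral measure of the pair $(M,e)$, and its $k$-th moment is $(M^k)_{11}$.

For the classical invariant ensembles, $\muw$ satisfies a large deviations principle (LDP) at scale $n$. This is due to Gamboa and Rouault \cite{GR10,GR11} and to Gamboa, Nagel and Rouault \cite{GNR16,GNR17}. The rate function is a reversed relative entropy plus a sum over the outliers. Noiry and Rouault \cite[Theorems 5.1--5.3]{NR} extended the result to rank-one perturbations, in the direction $e$, of the Hermite, Laguerre and ungapped Gross-Witten ensembles, and they identified the minimizers. They gave two proofs. One tilts the LDP of the unperturbed model. The other works with Jacobi or Verblunsky coefficients and returns to measures through a sum rule.

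In both proofs most of the work lies in the quoted result. The proof of the unperturbed LDP in \cite{GNR16,GNR22} replaces the weights by independent gamma variables and splits the measure into its bulk and its ordered outliers. It then proves an LDP for finitely many outliers and their masses, takes a projective limit, joins the outliers to the bulk, and normalizes by contraction. The exposition of Breuer, Simon and Zeitouni \cite{BSZ} also uses independent weights and projective limits. The sum rules are either deduced from that LDP or proved by the analytic method of Killip and Simon \cite{KS}; see \cite{Mis} for a recent variant of the latter.

In this paper we prove the three theorems of \cite{NR} directly from the joint law of eigenvalues and weights. The simplification comes from never separating the bulk from the outliers. The effective potential $\Fc$ vanishes on the bulk, so the contribution of the outliers of a measure $\mu$ is simply $\sum_{x\in\supp\mu}\Fc(x)$. Cut the spectrum into small cells. For $\muw$ to be close to $\mu$, two things should happen.
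\begin{itemize}
\item Each cell charged by $\mu$ contains an eigenvalue. This costs the infimum of $\Fc$ over the cell, wherever the cell lies.
\item The weights give each cell the right mass. The probability of this event is the volume of a product of simplices. It is essentially a multinomial probability, and it yields the reversed entropy.
\end{itemize}
The matching upper bound needs the volume of a single simplex. These estimates are local, so the spike is added with no integrability condition, and directly in the topology of moments. Finally, one differentiation shows that a minimizer solves a linear equation, which replaces the identification through recursion coefficients.

Several ingredients come from earlier work. The density of the spiked model as a function of the first moment is taken from \cite{NR}. The reversed entropy for Dirichlet weights and the use of finite partitions appear in \cite{LS,GO,BSZ}. Inequality \eqref{simplex} also follows from the classical formula $\mathbb E(\sum\w_if_i)^{-n}=\prod f_i^{-1}$, for which see \cite{CR}. Lemma \ref{tagged} is an unordered version, for several eigenvalues, of known estimates on outliers \cite{BDG,BGGM,BoG,Bloom}, and gases conditioned on all but $k$ particles are studied in \cite{GZ}. What we have not found elsewhere is the combination of tagged eigenvalues and volumes in Proposition \ref{local}. We do not treat the matrix-valued extensions of \cite[Section 6.2]{NR}.

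We write $\mu(f)=\int f\,d\mu$ and $m_k(\mu)=\int x^k\,\mu(dx)$. The relative entropy is $\Kc(\sigma\,|\,\mu)=\sigma(\log\frac{d\sigma}{d\mu})$ if $\sigma\ll\mu$, and $\infty$ otherwise. On a compact metric space it is given by the Donsker-Varadhan formula \cite[Lemma 6.2.13]{DZ}:
\begin{equation}\label{DV}
\Kc(\sigma\,|\,\mu)=\sup\{\sigma(\log f)-\log\mu(f)\ :\ f>0\text{ continuous}\}.
\end{equation}

Section \ref{sec:not} introduces the models, and Section \ref{sec:recap} lists the classical facts that we use. Section \ref{sec:local} contains the main argument. The three theorems are Theorems \ref{thH}, \ref{thL} and \ref{thGW} in Section \ref{sec:pert}; Remarks \ref{remL} and \ref{remGW} record small corrections to the formulas for the minimizers in \cite{NR}. Section \ref{sec:gen} deals with convex polynomial potentials. The appendix proves two standard estimates on log-gases.

\section{Notations}\label{sec:not}

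In each model, $M_n$ is the unperturbed matrix and $\PP\sn$ is its law. We attach to the model a domain $D$ containing the spectrum $\Sp$, potentials $V_n$ converging to $V$ uniformly on compact subsets of $D$, and an equilibrium measure $\sigma$ with support $S$.

\medskip
\paragraph*{\bf The Hermite ensemble.}
The law $\PP\sn$ has density proportional to $\exp(-\frac n2\tr M^2)$ on Hermitian matrices. Here $D=\R$, $V_n(x)=V(x)=x^2/2$, and
\[
\sigma(dx)=\SC(dx)=\frac{\sqrt{4-x^2}}{2\pi}\,dx\quad\text{on }S=[-2,2],\qquad m_1(\sigma)=0.
\]

\paragraph*{\bf The Laguerre ensemble.}
Let $N=N(n)\ge n$ with $n/N\to\tau\in(0,1)$. The law $\PP\sn$ has density proportional to $(\det M)^{N-n}\exp(-N\tr M)$ on positive definite matrices. Here $D=(0,\infty)$,
\[
V_n(x)=x+(N/n-1)(x-\log x),\qquad V(x)=x+(\tau^{-1}-1)(x-\log x),
\]
and, with $\tau^\pm=(1\pm\sqrt\tau)^2$,
\[
\sigma(dx)=\MP_\tau(dx)=\frac{\sqrt{(\tau^+-x)(x-\tau^-)}}{2\pi\tau x}\,dx\quad\text{on }S=[\tau^-,\tau^+],\qquad m_1(\sigma)=1.
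\]

\paragraph*{\bf The Gross-Witten ensemble.}
Let $\g\in[-1,1]$. The law $\PP\sn$ has density proportional to $\exp(n\g\Re\tr M)$ with respect to the Haar measure on the unitary group. Here $D=S=\T$ is the unit circle, $V_n(z)=V(z)=-\g\Re z$, and
\[
\sigma(dz)=\GW_\g(dz)=(1+\g\cos\vartheta)\frac{d\vartheta}{2\pi}\quad(z=e^{\ii\vartheta}),\qquad m_1(\sigma)=\g/2.
\]

\paragraph*{\bf Spaces of measures.}
In the two real models, $\Xc=\Mc^d(\R)$ is the set of probability measures on $\R$ that have all their moments and are determined by them, with the topology of convergence of moments. The letter $Y$ always denotes a compact interval with $S\subset Y\subset D$. In the unitary model, $\Xc=\Mc(\T)$ with the weak topology, $Y=\T$, ``interval'' means ``arc'', and $dx$ is arc length.

On the set $\Mc(Y)$ of probability measures supported in $Y$, the topology of $\Xc$ is the weak topology, by the Weierstrass theorem. Hence $\Mc(Y)$ is compact in $\Xc$. We metrize it by the $1$-Wasserstein distance $d$.

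\section{Recap on log-gases and LDP}\label{sec:recap}

\subsection{Eigenvalues and weights}
We label the eigenvalues in uniformly random order. Under $\PP\sn$, the vector $\lambda=(\lambda_1,\dots,\lambda_n)$ has a density on $D^n$ proportional to
\begin{equation}\label{gas}
|\Delta(\lambda)|^2\exp\Big(-n\sum_{i=1}^nV_n(\lambda_i)\Big),\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j),
\end{equation}
and the weights are independent of $\lambda$ and uniform on $\{\w_i\ge0,\ \sum\w_i=1\}$; see \cite[Section 4.1]{AGZ} and \cite[Section 3]{BSZ}. We may therefore write $\w_i=\xi_i/(\xi_1+\dots+\xi_n)$, where $\xi$ is independent of $\lambda$ and uniform on the solid simplex
\[
T_n=\{\xi\in\R_+^n:\ \xi_1+\dots+\xi_n\le1\},
\]
of volume $1/n!$. All that we use about the weights is that $\w_i\ge\xi_i$ for every $i$.

\subsection{The effective potential}
Since $\sigma$ has compact support and a bounded density, $U(x)=\int\log|x-y|\,\sigma(dy)$ is continuous. In each model there is a constant $c$ such that
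\begin{equation}\label{EL}
\Fc:=V-2U-c\quad\text{is nonnegative on }D\text{ and vanishes on }S.
\end{equation}
In the Gross-Witten case, the Fourier series of the logarithm gives $U(z)=-\frac\g2\Re z$, so $\Fc\equiv0$. In the real cases, let $G(x)=\int(x-y)^{-1}\sigma(dy)$, a principal value inside $S$. Set $R(x)=1$ (Hermite) or $R(x)=1/(\tau x)$ (Laguerre). The classical formulas for the Stieltjes transforms of $\SC$ and $\MP_\tau$ (see \cite{PS}) read, on $D$,
\begin{equation}\label{stieltjes}
V'-2G=\begin{cases}0&\text{on }S,\\
\sqrt{(V')^2-4R}&\text{to the right of }S,\\
-\sqrt{(V')^2-4R}&\text{to the left of }S.\end{cases}
\end{equation}
Integration gives \eqref{EL}. It also shows that, on $D\setminus S$, the function $\Fc$ equals
\[
\Fc_H(x)=\int_2^{|x|}\sqrt{t^2-4}\,dt,\quad\text{resp.}\quad
\Fc_L(x)=\Big|\int_{\tau^\pm}^x\frac{\sqrt{(t-\tau^-)(t-\tau^+)}}{\tau t}\,dt\Big|,
\]
where $\tau^\pm$ is the endpoint of $S$ nearest to $x$. We set $\Fc=\infty$ outside $D$ and define
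\begin{equation}\label{rate}
\Ic(\mu)=\Kc(\sigma\,|\,\mu)+\sum_{x\in\supp\mu}\Fc(x),
\end{equation}
the sum being the supremum of the finite subsums.

This is the usual rate function. Indeed, let $\Sr(S)$ be the set of probability measures on $\R$ whose support has finitely many points outside each neighborhood of $S$, and let $E_k^\pm$ be the points of the support to the right and to the left of $S$. The function $\Fc$ is bounded away from $0$ outside each neighborhood of $S$. Hence the sum in \eqref{rate} is $\sum_k\Fc(E_k^\pm)$ if $\mu\in\Sr(S)$, and is infinite otherwise. In particular, $\Ic(\mu)=\infty$ unless $\mu$ belongs to some $\Mc(Y)$.

\subsection{Two standard estimates}
The next two lemmas are well known \cite{BG,Joh,PS}. Short proofs are given in the appendix.

\begin{lemma}\label{confine}
For every $A>0$ there is a $Y$ such that $\PP\sn(\Sp\not\subset Y)\le e^{-An}$ for large $n$.
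\end{lemma}

Let $\PP_Y\sn$ be $\PP\sn$ conditioned on $\{\Sp\subset Y\}$. The conditioning restricts \eqref{gas} to $Y^n$ and does not affect $\xi$.

\begin{lemma}\label{concentrate}
For every $Y$ there is a sequence $\varepsilon_n\to0$ such that the sets
\[
\Omega_n=\{\lambda\in Y^n:\ d(\muu,\sigma)\le\varepsilon_n\}
\]
satisfy $\PP_Y\sn(\Omega_n^c)\le\exp(-n^{3/2})$ for large $n$.
\end{lemma}

\subsection{A criterion for the LDP}
Let $(P_n)$ be probability measures on a metrizable space. Suppose that, at every point $\mu$,
\begin{equation}\label{crit}
\inf_{O\ni\mu}\limsup_n\frac1n\log P_n(O)\le-\mathcal J(\mu)\le\inf_{O\ni\mu}\liminf_n\frac1n\log P_n(O),
\end{equation}
where $O$ runs over the open neighborhoods of $\mu$. If $(P_n)$ is also exponentially tight, then it satisfies the LDP at scale $n$ with good rate function $\mathcal J$ \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

\section{LDP on a compact set}\label{sec:local}

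In this section $Y$ is fixed, and ``open'' means open in $Y$ or in $\Mc(Y)$. By Lemma \ref{concentrate}, the event $\Omega_n^c$ is negligible at scale $n$. On $\Omega_n$ we have $\muu(f)=\sigma(f)+o(1)$ whenever $f$ is continuous or is the indicator of an interval. Here and below, error terms are uniform in $\lambda\in\Omega_n$.

\subsection{Tagged eigenvalues}

\begin{lemma}\label{tagged}
For all nonempty open sets $B_1,\dots,B_k\subset Y$,
\[
\lim_n\frac1n\log\PP_Y\sn(\lambda_1\in B_1,\dots,\lambda_k\in B_k)=-\sum_{i=1}^k\inf_{B_i}\Fc .
\]
\end{lemma}

\begin{proof}
Let $B=B_1\times\dots\times B_k$. By \eqref{gas}, the conditional probability of the event given $(\lambda_j)_{j>k}$ is $Z_n(B)/Z_n(Y^k)$, where
\[
Z_n(B)=\int_B|\Delta(x)|^2e^{-n\sum_{i\le k}\Fc_n(x_i)}\,dx,\qquad
\Fc_n(x)=V_n(x)-\frac2n\sum_{j>k}\log|x-\lambda_j|-c .
\]
It is enough to show that, on $\Omega_n$,
\begin{equation}\label{Zn}
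\frac1n\log Z_n(B)=-\sum_{i=1}^k\inf_{B_i}\Fc+o(1).
\end{equation}
Indeed, $\inf_Y\Fc=0$, so \eqref{Zn} also gives $Z_n(Y^k)=e^{o(n)}$, and we conclude by taking the expectation of the ratio.

For $\eta>0$, the functions $y\mapsto\log(|x-y|+\eta)$, $x\in Y$, are uniformly bounded and uniformly Lipschitz on $Y$. Therefore, uniformly in $x\in Y$,
\[
\frac1n\sum_{j>k}\log|x-\lambda_j|\le\int\log(|x-y|+\eta)\,\sigma(dy)+o(1).
\]
As $\eta\downarrow0$, the integral decreases to $U(x)$, uniformly by Dini's theorem. Hence $\Fc_n\ge\Fc-o(1)$ uniformly on $Y$, which gives ``$\le$'' in \eqref{Zn}.

Conversely, take intervals $J_i\subset B_i$ of positive length. The function $y\mapsto\int_{J_i}\log|x-y|\,dx$ is continuous, so $\int_{J_i}\Fc_n=\int_{J_i}\Fc+o(1)$. Since $\log|\Delta|$ is integrable, Jensen's inequality on $J_1\times\dots\times J_k$ yields
\[
\frac1n\log Z_n(B)\ge-\sum_{i=1}^k\frac1{|J_i|}\int_{J_i}\Fc(x)\,dx-o(1).
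\]
As $\Fc$ is continuous, its average over $J_i$ can be made arbitrarily close to $\inf_{B_i}\Fc$.
\end{proof}

\subsection{Two volume computations}

\begin{proposition}\label{local}
The laws of $\muw$ under $\PP_Y\sn$ satisfy \eqref{crit} on $\Mc(Y)$, with $\mathcal J=\Ic$.
\end{proposition}

\begin{proof}
A) Upper bound. Fix a continuous $f>0$, distinct points $x_1,\dots,x_k$ of $\supp\mu$, and $\varepsilon>0$. Choose disjoint open sets $B_i\ni x_i$ with $\sum\inf_{B_i}\Fc\ge\sum\Fc(x_i)-\varepsilon$. With $a=e^\varepsilon\mu(f)$, the set
\[
O=\{\nu:\ \nu(f)<a,\ \nu(B_1)>0,\dots,\nu(B_k)>0\}
\]
is an open neighborhood of $\mu$.

If $\muw\in O$, then each $B_i$ contains an eigenvalue. This event depends only on $\lambda$, and by exchangeability its probability is at most $n^k$ times the probability in Lemma \ref{tagged}. Moreover, since $\xi_i\le\w_i$, the point $\xi$ lies in the simplex $\{\xi\in\R^n_+:\sum\xi_if(\lambda_i)\le a\}$, whose volume is $a^n/(n!\prod f(\lambda_i))$. Thus, on $\Omega_n$,
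\begin{equation}\label{simplex}
\PP_Y\sn(\muw\in O\mid\lambda)\le\frac{a^n}{\prod_if(\lambda_i)}=a^ne^{-n\sigma(\log f)+o(n)} .
\end{equation}
The two bounds together give
\[
\limsup_n\frac1n\log\PP_Y\sn(\muw\in O)\le-\big(\sigma(\log f)-\log\mu(f)\big)-\sum_{i=1}^k\Fc(x_i)+2\varepsilon .
\]
By \eqref{DV}, the infimum of the right-hand side over $f$, $(x_i)$ and $\varepsilon$ is $-\Ic(\mu)$.

\medskip
B) Lower bound. We may assume $\Ic(\mu)<\infty$, so that $\sigma\ll\mu$. Let $O$ be a neighborhood of $\mu$ and let $\delta\in(0,1)$. By removing finitely many points that are not atoms of $\mu$, cut $Y$ into open intervals of length at most $\delta$. Let $B_1,\dots,B_k$ be those of positive $\mu$-measure, and let $B_0$ be the rest of $Y$. Then $\mu(B_0)=\sigma(B_0)=0$, and
\begin{equation}\label{coarse}
\sum_{j=1}^k\inf_{B_j}\Fc\le\sum_{x\in\supp\mu}\Fc(x),\qquad
\sum_{j=1}^k\sigma(B_j)\log\frac{\sigma(B_j)}{\mu(B_j)}\le\Kc(\sigma\,|\,\mu).
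\end{equation}
The first inequality holds because $B_1,\dots,B_k$ are disjoint and meet $\supp\mu$. The second is Jensen's inequality.

Suppose that $\nu(B_j)\ge(1-\delta)^2\mu(B_j)$ for $1\le j\le k$. Then $\mu$ and $\nu$ can be coupled so as to fall in the same interval with probability at least $1-2\delta$. Hence $d(\mu,\nu)\le\delta+2\delta\diam Y$. We take $\delta$ so small that every such $\nu$ lies in $O$.

Fix $\lambda\in\Omega_n$ with $\lambda_1\in B_1,\dots,\lambda_k\in B_k$. For $0\le j\le k$, let $n_j$ be the number of eigenvalues in $B_j$, and let $s_j=\sum_{i:\lambda_i\in B_j}\xi_i$. Put $p_0=\delta$ and $p_j=(1-\delta)\mu(B_j)$ for $j\ge1$. The set
\[
\{\xi\in\R_+^n:\ s_0\le p_0,\quad(1-\delta)p_j\le s_j\le p_j\ \text{ for }1\le j\le k\}
\]
is contained in $T_n$, because $\sum p_j=1$. On this set $\muw\in O$, because $\muw(B_j)\ge s_j$. It is a product set, and $n_j\ge1$ for $j\ge1$, so computing its volume gives
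\[
\PP_Y\sn(\muw\in O\mid\lambda)\ge n!\,\frac{p_0^{n_0}}{n_0!}\prod_{j=1}^k\big(1-(1-\delta)^{n_j}\big)\frac{p_j^{n_j}}{n_j!}
\ge\delta^k\,n!\prod_{j=0}^k\frac{p_j^{n_j}}{n_j!}.
\]
Since $n_j/n=\sigma(B_j)+o(1)$ for $0\le j\le k$, Stirling's formula and \eqref{coarse} yield
\begin{align*}
\frac1n\log\PP_Y\sn(\muw\in O\mid\lambda)&\ge-\sum_{j=1}^k\sigma(B_j)\log\frac{\sigma(B_j)}{p_j}-o(1)\\
&\ge-\Kc(\sigma\,|\,\mu)+\log(1-\delta)-o(1).
\end{align*}
We integrate over all such $\lambda$. By Lemma \ref{tagged} and \eqref{coarse},
\[
\liminf_n\frac1n\log\PP_Y\sn(\muw\in O)\ge-\Ic(\mu)+\log(1-\delta),
\]
and it remains to let $\delta\to0$.
\end{proof}

\section{LDP for perturbations}\label{sec:pert}

We first give the part of the argument shared by the three models. Each theorem is then reduced to the computation of a density.

\subsection{Tilting and minimizers}

\begin{proposition}\label{tilt}
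Let $W_n$ be a random matrix whose law $\mathbb Q\sn$ has density $\exp(n\Psi_n(\muw))$ with respect to $\PP\sn$. Assume that $\Psi_n$ converges, uniformly on each $\Mc(Y)$, to a continuous function $\Psi:\Xc\to\R$. Assume also that Lemma \ref{confine} holds for $\mathbb Q\sn$. Then the spectral measure of $(W_n,e)$ satisfies the LDP in $\Xc$ at scale $n$ with good rate function $\Ic-\Psi$.
\end{proposition}

\begin{proof}
Exponential tightness holds because $\Mc(Y)$ is compact. To check \eqref{crit} at $\mu\in\Xc$, fix $A>0$ and choose $Y$ as in Lemma \ref{confine} for both laws.

If $\supp\mu$ is not a compact subset of $D$, then $\Ic(\mu)=\infty$, and $\Xc\setminus\Mc(Y)$ is a neighborhood of $\mu$ of probability at most $e^{-An}$ for large $n$. Otherwise, enlarge $Y$ so that it contains $\supp\mu$. For large $n$,
\[
\mathbb Q\sn(\muw\in O)=\PP\sn(\Sp\subset Y)\ \mathbb E_Y\sn\Big[e^{n\Psi_n(\muw)}\mathbf 1_{\{\muw\in O\}}\Big]+r_n,\qquad0\le r_n\le e^{-An}.
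\]
The first factor tends to $1$. When $O\ni\mu$ is small and $n$ is large, $\Psi_n$ is arbitrarily close to $\Psi(\mu)$ on $O\cap\Mc(Y)$. By Proposition \ref{local}, both outer terms of \eqref{crit} thus lie between $\Psi(\mu)-\Ic(\mu)$ and $\max\{\Psi(\mu)-\Ic(\mu),-A\}$. In both cases we conclude by letting $A\to\infty$.
\end{proof}

\begin{proposition}\label{minim}
In the setting of Proposition \ref{tilt}, assume that $\Psi(\mu)=\mu(\psi)$, where $\psi$ is a real affine function on $\R$ or $\mathbb C$. Assume that $(W_n)_{11}=\chi((M_n)_{11})$ for a fixed continuous map $\chi$. Put
\[
m=\chi(m_1(\sigma)),\qquad q=1+\psi(m)-\psi,
\]
and assume that $q$ has at most one zero $x_0$ in $D$.
\begin{enumerate}
\item The unique minimizer of $\Ic-\Psi$ is $\mu_*=q^{-1}\sigma+v\delta_{x_0}$, with $v=1-\sigma(q^{-1})$. There is no atom if $q$ has no zero in $D$.
\item The measure $\mu_*$ is the unique minimizer of $\Ic$ under the constraint $m_1(\mu)=m$.
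\item In the real models, suppose that $q(x)=t(x_0-x)$ with $x_0\in D$ and $t+R(x_0)/t=V'(x_0)$. Then $v=(1-R(x_0)/t^2)_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The function $\Ic$ vanishes only at $\sigma$. By Proposition \ref{tilt} with $\Psi=0$, the probability that $|\chi((M_n)_{11})-m|>\varepsilon$ is therefore exponentially small for each $\varepsilon>0$. The lower bound of the LDP for $W_n$ then shows that $\Ic-\Psi>0$ on the open set $\{|m_1-m|>\varepsilon\}$. Being the good rate function of an LDP, $\Ic-\Psi$ attains its minimum, which is $0$. Thus minimizers exist, and each minimizer $\mu$ satisfies $m_1(\mu)=m$ and $\mu(\psi)=\psi(m)$.

Let $f$ be a bounded Borel function and let $\bar f=f-\mu(f)$. For small $|s|$, the probability measure $(1+s\bar f)\mu$ has the same compact support as $\mu$. Replacing $\mu$ by this measure changes $\Ic-\Psi$ by
\[
-\sigma\big(\log(1+s\bar f)\big)-s\,\mu(\bar f\psi).
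\]
The derivative at $s=0$ must vanish, that is, $\sigma(f)=\mu(qf)$. Hence
\begin{equation}\label{linear}
q\,\mu=\sigma .
\end{equation}
This determines $\mu$ on $D\setminus\{q=0\}$, and the total mass determines the rest.

(2) On the set $\{m_1=m\}$, which contains $\mu_*$, the functions $\Ic$ and $\Ic-\Psi$ differ by the constant $\psi(m)$.

(3) By \eqref{linear}, $q\ge0$ on $S$, so $x_0$ is not interior to $S$. We have $v=1-G(x_0)/t$. By \eqref{stieltjes}, the roots of $X^2-V'(x_0)X+R(x_0)$ are the values at $x_0$ of $G$ and of $G+(V'-2G)$. Since $G\cdot(V'-2G)\ge0$, the first has the smaller modulus. By assumption the roots are also $t$ and $R(x_0)/t$. Therefore $G(x_0)/t=\min\{1,R(x_0)/t^2\}$.
\end{proof}

\subsection{Additive perturbation of the Hermite ensemble}
Let $\theta\in\R$ and $W_n=M_n+\theta ee^*$. Set
\[
\mu_{\SC,\theta}(dx)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1+\theta^2-\theta x)}\,dx+(1-\theta^{-2})_+\,\delta_{\theta+\theta^{-1}}(dx),
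\]
with no atom when $\theta=0$.

\begin{theorem}\label{thH}
The spectral measure of $(W_n,e)$ satisfies the LDP in $\Mc^d(\R)$ at scale $n$. The rate function is good, and equals
\[
\Kc(\SC\,|\,\mu)-\theta m_1(\mu)+\frac{\theta^2}2+\sum_k\Fc_H(E_k^\pm)
\]
if $\mu\in\Sr([-2,2])$, and $\infty$ otherwise. Its unique minimizer is $\mu_{\SC,\theta}$, which is also the unique minimizer of $\Ic$ under the constraint $m_1(\mu)=\theta$.
\end{theorem}

\begin{proof}
We have $\tr(W-\theta ee^*)^2=\tr W^2-2\theta W_{11}+\theta^2$. So the law of $W_n$ has density $\exp(n\muw(\psi))$ with respect to $\PP\sn$, where $\psi(x)=\theta x-\theta^2/2$. Since $\|W_n\|\le\|M_n\|+|\theta|$, Lemma \ref{confine} holds for $W_n$, and Proposition \ref{tilt} gives the LDP.

Next, $(W_n)_{11}=(M_n)_{11}+\theta$, so Proposition \ref{minim} applies with $m=\theta$ and $q(x)=1+\theta^2-\theta x$. For $\theta\ne0$, part (3) with $t=\theta$ and $x_0=\theta+\theta^{-1}$ gives $v=(1-\theta^{-2})_+$.
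\end{proof}

\subsection{Multiplicative perturbation of the Laguerre ensemble}
Let $\theta>0$, $\Sigma_n=\diag(\theta,1,\dots,1)$ and $W_n=\Sigma_n^{1/2}M_n\Sigma_n^{1/2}$. Set
\[
\mu^{L,\theta}(dx)=\frac{\sqrt{((\tau^+-x)(x-\tau^-))_+}}{2\pi x\,\big(\theta+\tau-1+(\theta^{-1}-1)x\big)}\,dx+v\,\delta_{x_0}(dx).
\]
Here there is no atom if $|\theta-1|\le\sqrt\tau$, and otherwise
\begin{equation}\label{atomL}
x_0=\frac{\theta(\theta+\tau-1)}{\theta-1},\qquad v=\frac{(\theta-1)^2-\tau}{(\theta-1)(\theta+\tau-1)}.
\end{equation}

\begin{theorem}\label{thL}
Assume $n/N\to\tau\in(0,1)$. The spectral measure of $(W_n,e)$ satisfies the LDP in $\Mc^d(\R)$ at scale $n$. The rate function is good, and equals
\[
\Kc(\MP_\tau\,|\,\mu)+\frac{\theta^{-1}-1}\tau\,m_1(\mu)+\frac{\log\theta}\tau+\sum_k\Fc_L(E_k^\pm)
\]
if $\mu\in\Sr([\tau^-,\tau^+])$, with $\Fc_L=\infty$ on $(-\infty,0]$, and $\infty$ otherwise. Its unique minimizer is $\mu^{L,\theta}$, which is also the unique minimizer of $\Ic$ under the constraint $m_1(\mu)=\theta$.
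\end{theorem}

\begin{proof}
The linear map $M\mapsto\Sigma_n^{1/2}M\Sigma_n^{1/2}$ has Jacobian $\theta^n$ and multiplies determinants by $\theta$. So the density of $W_n$ with respect to $\PP\sn$ is
\[
\theta^{-N}\exp\big(N(1-\theta^{-1})W_{11}\big)=\exp\big(\tau N\muw(\psi)\big),\qquad
\psi(x)=\frac{(1-\theta^{-1})x-\log\theta}\tau .
\]
If the spectrum of $M_n$ lies in $[a,b]$, then $a\Sigma_n\le W_n\le b\Sigma_n$. Hence Lemma \ref{confine} holds for $W_n$. Since $\tau N/n\to1$, Proposition \ref{tilt} gives the LDP.

Next, $(W_n)_{11}=\theta(M_n)_{11}$, so Proposition \ref{minim} applies with $m=\theta$ and
\[
q(x)=1+t(\theta-x),\qquad t=\frac{\theta-1}{\tau\theta}.
\]
This gives the density of $\mu^{L,\theta}$. For $\theta\neq1$, the zero of $q$ is the point $x_0$ of \eqref{atomL}. If $1-\tau\le\theta\le1$, then $q$ has no zero in $D$ and there is no atom, in agreement with $|\theta-1|\le\sqrt\tau$. Otherwise $(\theta-1)(\theta+\tau-1)>0$, so $x_0\in D$, and
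\[
\frac{R(x_0)}t=\frac1{\theta+\tau-1},\qquad
t+\frac{R(x_0)}t=\frac1\tau-\frac{1-\tau}{\tau x_0}=V'(x_0).
\]
Part (3) gives $v=\big(1-\frac{\tau\theta}{(\theta-1)(\theta+\tau-1)}\big)_+$, which is the announced mass.
\end{proof}

\begin{remark}\label{remL}
The formula for $v$ printed in \cite[Section 5.2]{NR} has an extra factor $\tau$. The value \eqref{atomL} is the one for which $\mu^{L,\theta}$ has total mass $1$.
\end{remark}

\subsection{Perturbation of the Gross-Witten ensemble}
Let $\varphi\in\R$, $Q=I+(e^{\ii\varphi}-1)ee^*$ and $W_n=M_nQ$. With $s=\g\sin(\varphi/2)$, set
\begin{equation}\label{muphi}
\mu^\varphi(dz)=\frac{1+\g\cos\vartheta}{1-2s\sin(\vartheta-\varphi/2)+s^2}\,\frac{d\vartheta}{2\pi}+\frac12\,\mathbf 1_{\{|s|=1\}}\,\delta_{-\g}(dz)\qquad(z=e^{\ii\vartheta}).
\end{equation}
If $\mu$ is the spectral measure of $(M,e)$ for a unitary operator $M$, let $\tau_{e^{\ii\varphi}}\mu$ be that of $(MQ,e)$. Expanding $\langle e,(MQ)^ke\rangle$ shows that $m_k(\tau_{e^{\ii\varphi}}\mu)$ is a polynomial in $m_1(\mu),\dots,m_k(\mu)$. Hence the map $\tau_{e^{\ii\varphi}}$ is well defined and continuous on $\Mc(\T)$.

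\begin{theorem}\label{thGW}
Assume $|\g|\le1$. The spectral measure of $(W_n,e)$ satisfies the LDP in $\Mc(\T)$ at scale $n$ with good rate function
\[
\Kc(\GW_\g\,|\,\mu)-\g\Re\big((e^{-\ii\varphi}-1)m_1(\mu)\big).
\]
Its unique minimizer is $\mu^\varphi=\tau_{e^{\ii\varphi}}\GW_\g$, which is also the unique minimizer of $\Kc(\GW_\g\,|\,\cdot)$ under the constraint $m_1(\mu)=\frac\g2e^{\ii\varphi}$.
\end{theorem}

\begin{proof}
We have $\tr(WQ^{-1})=\tr W+(e^{-\ii\varphi}-1)W_{11}$. By invariance of the Haar measure, the law of $W_n$ has density $\exp(n\muw(\psi))$ with respect to $\PP\sn$, where $\psi(z)=\g\Re((e^{-\ii\varphi}-1)z)$. Since $Y=\T$ and $\Fc\equiv0$, Proposition \ref{tilt} gives the LDP.

Next, $(W_n)_{11}=e^{\ii\varphi}(M_n)_{11}$, so that $m=\frac\g2e^{\ii\varphi}$, $\psi(m)=s^2$ and
\[
q(e^{\ii\vartheta})=1-2s\sin(\vartheta-\varphi/2)+s^2 .
\]
If $|s|<1$, then $q$ has no zero on $\T$. If $|s|=1$, then $|\g|=1$, $e^{\ii\varphi}=-1$ and $q(e^{\ii\vartheta})=2(1+\g\cos\vartheta)$. In that case the only zero is $-\g$, and $\sigma(q^{-1})=1/2$. Proposition \ref{minim} now gives both characterizations of $\mu^\varphi$.

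Finally, by the two LDPs, the spectral measures of $(M_n,e)$ and $(W_n,e)$ converge in probability to $\GW_\g$ and $\mu^\varphi$. The continuity of $\tau_{e^{\ii\varphi}}$ gives $\mu^\varphi=\tau_{e^{\ii\varphi}}\GW_\g$.
\end{proof}

\begin{remark}\label{remGW}
The atom in \eqref{muphi}, which occurs only when $|\g|=1$ and $e^{\ii\varphi}=-1$, is missing from \cite[Theorem 5.3]{NR}. That statement also writes $\tau_{e^{-\ii\varphi}}$ where its proof, like ours, has $\tau_{e^{\ii\varphi}}$.
\end{remark}

\section{A generalization}\label{sec:gen}

Let $V$ be a convex polynomial of even degree $2r\ge2$, and let $M_n$ be Hermitian with density proportional to $\exp(-n\tr V(M))$. Adding a constant, we may assume $V\ge0$. The equilibrium measure $\sigma$ has a bounded density, is supported by a compact interval, and satisfies \eqref{EL}; see \cite[Proposition 3.1]{Joh} and \cite[Theorem I.1.3]{ST}. The proofs of Lemmas \ref{confine} and \ref{concentrate}, of Section \ref{sec:local} and of Proposition \ref{tilt} use nothing else about $\sigma$. They apply unchanged, with $D=\R$ and $V_n=V$.

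As observed in \cite[Lemma 6.1]{NR}, the trace of a word in $W$ and $ee^*$ that contains $ee^*$ is a product of entries $(W^j)_{11}$. Hence, for $\theta\in\R$, there is a polynomial $Q_V$, independent of $n$, such that
\[
\tr V(W-\theta ee^*)-\tr V(W)=Q_V\big(W_{11},\dots,(W^{2r-1})_{11}\big).
\]
This gives the following form of \cite[Theorem 6.3]{NR}.

\begin{theorem}
For such $V$, the spectral measure of $(M_n+\theta ee^*,e)$ satisfies the LDP in $\Mc^d(\R)$ at scale $n$ with good rate function $\Ic(\mu)+Q_V(m_1(\mu),\dots,m_{2r-1}(\mu))$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{tilt} with $\Psi_n=\Psi=-Q_V(m_1,\dots,m_{2r-1})$, using $\|M_n+\theta ee^*\|\le\|M_n\|+|\theta|$.
\end{proof}

\section{Appendix}

Below, $C$ denotes a constant independent of $n$, which may change from line to line.

\subsection{Proof of Lemma \ref{confine}}
Only the real models need a proof. Given $\lambda_2,\dots,\lambda_n$, the density of $\lambda_1$ is $Z^{-1}e^{-nV_n(x)}\prod_{j\ge2}|x-\lambda_j|^2$. Since $\sigma$ has a bounded density, Jensen's inequality with respect to $\sigma$ gives
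\[
Z\ge C^{-n}\prod_{j\ge2}e^{2U(\lambda_j)} .
\]
We have $|x-y|\le(1+|x|)(1+|y|)\le C(1+|x|)e^{U(y)}$, because $U$ is continuous and $U(y)-\log|y|\to0$ at infinity. Moreover $V_n\ge V/2$ for large $n$. So the density of $\lambda_1$ is at most $h^n$, where $h(x)=C(1+|x|)^2e^{-V(x)/2}$. It follows that
\[
\PP\sn(\Sp\not\subset Y)\le n\,\Big(\sup_{D\setminus Y}h\Big)^{n-1}\int_Dh(x)\,dx .
\]
The function $h$ is integrable and tends to $0$ at both ends of $D$, which proves the lemma. \qed

\subsection{Proof of Lemma \ref{concentrate}}
For $\nu\in\Mc(Y)$, let $\mathcal E(\nu)=\nu(V)-\iint\log|x-y|\,\nu(dx)\nu(dy)$. If $\mathcal E(\nu)<\infty$, then \eqref{EL} gives
\[
\mathcal E(\nu)-\mathcal E(\sigma)=\nu(\Fc)-\iint\log|x-y|\,(\nu-\sigma)(dx)\,(\nu-\sigma)(dy).
\]
The difference of two distinct compactly supported probability measures of finite logarithmic energy has positive logarithmic energy \cite[Lemma I.1.8]{ST}. Thus $\sigma$ is the only minimizer of $\mathcal E$.

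Write the density of $\lambda$ on $Y^n$ as $\mathcal Z_n^{-1}e^{-n^2H_n}$, where
\[
H_n(\lambda)=\muu(V_n)-\frac1{n^2}\sum_{i\ne j}\log|\lambda_i-\lambda_j| .
\]
Jensen's inequality with respect to $\sigma^{\otimes n}$ gives
\[
\mathcal Z_n\ge C^{-n}\int e^{-n^2H_n}\,d\sigma^{\otimes n}\ge e^{-n^2\mathcal E(\sigma)-o(n^2)}.
\]
On the other hand, for $\eta>0$,
\[
H_n\ge\muu(V_n)-\iint\log(|x-y|+\eta)\,\muu(dx)\muu(dy)+\frac{\log\eta}n .
\]
Letting $n\to\infty$ and then $\eta\downarrow0$, we get $\liminf H_n\ge\mathcal E(\nu)$ along any subsequence of configurations with $\muu\to\nu$. Since $\Mc(Y)$ is compact, for each $\varepsilon>0$ there is therefore a $\gamma>0$ such that $H_n\ge\mathcal E(\sigma)+2\gamma$ on $\{d(\muu,\sigma)\ge\varepsilon\}$ for large $n$. This event then has probability at most $e^{-\gamma n^2}\le\exp(-n^{3/2})$ for large $n$. It suffices to let $\varepsilon=\varepsilon_n$ tend to $0$ slowly enough. \qed

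\begin{thebibliography}{99}

\bibitem{AGZ}
G.~Anderson, A.~Guionnet and O.~Zeitouni.
\newblock {\em An introduction to random matrices}.
\newblock Cambridge University Press, 2010.

\bibitem{BDG}
G.~Ben Arous, A.~Dembo and A.~Guionnet.
\newblock Aging of spherical spin glasses.
\newblock {\em Probab. Theory Related Fields}, 120:1--67, 2001.

\bibitem{BG}
G.~Ben Arous and A.~Guionnet.
\newblock Large deviations for Wigner's law and Voiculescu's non-commutative entropy.
\newblock {\em Probab. Theory Related Fields}, 108:517--542, 1997.

\bibitem{BGGM}
F.~Benaych-Georges, A.~Guionnet and M.~Ma\"{\i}da.
\newblock Large deviations of the extreme eigenvalues of random deformations of matrices.
\newblock {\em Probab. Theory Related Fields}, 154:703--751, 2012.

\bibitem{Bloom}
T.~Bloom.
\newblock Large deviation for outlying coordinates in $\beta$ ensembles.
\newblock arXiv:1304.1446, 2013.

\bibitem{BoG}
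G.~Borot and A.~Guionnet.
\newblock Asymptotic expansion of $\beta$ matrix models in the one-cut regime.
\newblock {\em Comm. Math. Phys.}, 317(2):447--483, 2013.

\bibitem{BSZ}
J.~Breuer, B.~Simon and O.~Zeitouni.
\newblock Large deviations and sum rules for spectral theory: a pedagogical approach.
\newblock {\em J. Spectr. Theory}, 8(4):1551--1581, 2018.

\bibitem{CR}
D.M.~Cifarelli and E.~Regazzini.
\newblock Distribution functions of means of a Dirichlet process.
\newblock {\em Ann. Statist.}, 18:429--442, 1990.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
\newblock {\em Large deviations techniques and applications}.
\newblock Second edition, Springer, 1998.

\bibitem{GNR16}
F.~Gamboa, J.~Nagel and A.~Rouault.
\newblock Sum rules via large deviations.
\newblock {\em J. Funct. Anal.}, 270(2):509--559, 2016.

\bibitem{GNR17}
F.~Gamboa, J.~Nagel and A.~Rouault.
\newblock Sum rules and large deviations for spectral measures on the unit circle.
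\newblock {\em Random Matrices Theory Appl.}, 6(1):1750005, 2017.

\bibitem{GNR22}
F.~Gamboa, J.~Nagel and A.~Rouault.
\newblock Sum rules via large deviations: extension to polynomial potentials and the multi-cut regime.
\newblock {\em J. Funct. Anal.}, 282(3):109307, 2022.

\bibitem{GR10}
F.~Gamboa and A.~Rouault.
\newblock Canonical moments and random spectral measures.
\newblock {\em J. Theoret. Probab.}, 23:1015--1038, 2010.

\bibitem{GR11}
F.~Gamboa and A.~Rouault.
\newblock Large deviations for random spectral measures and sum rules.
\newblock {\em Appl. Math. Res. Express}, 2011(2):281--307, 2011.

\bibitem{GO}
A.~Ganesh and N.~O'Connell.
\newblock A large-deviation principle for Dirichlet posteriors.
\newblock {\em Bernoulli}, 6:1021--1034, 2000.

\bibitem{GZ}
D.~Garc\'{\i}a-Zelada.
\newblock A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures on manifolds.
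\newblock {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55(3):1377--1401, 2019.

\bibitem{Joh}
K.~Johansson.
\newblock On fluctuations of eigenvalues of random Hermitian matrices.
\newblock {\em Duke Math. J.}, 91(1):151--204, 1998.

\bibitem{KS}
R.~Killip and B.~Simon.
\newblock Sum rules for Jacobi matrices and their applications to spectral theory.
\newblock {\em Ann. of Math. (2)}, 158(1):253--321, 2003.

\bibitem{LS}
J.~Lynch and J.~Sethuraman.
\newblock Large deviations for processes with independent increments.
\newblock {\em Ann. Probab.}, 15:610--627, 1987.

\bibitem{Mis}
B.~Missaoui.
\newblock Killip-Simon sum rules at infinite spectral multiplicity.
\newblock arXiv:2612.15714, 2026.

\bibitem{NR}
N.~Noiry and A.~Rouault.
\newblock Large deviations for spectral measures of some spiked matrices.
\newblock arXiv:2009.12541, 2020.

\bibitem{PS}
L.~Pastur and M.~Shcherbina.
\newblock {\em Eigenvalue distribution of large random matrices}.
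\newblock American Mathematical Society, 2011.

\bibitem{ST}
E.B.~Saff and V.~Totik.
\newblock {\em Logarithmic potentials with external fields}.
\newblock Springer, 1997.

\end{thebibliography}

\end{document}
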